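\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A direct proof of the proximal formula\\ for a convex switching penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared $\ell^1$-norm on $\R^N$ was proposed by Clason, Rund, Kunisch, and Barnard as a penalty for switching control, and their method rests on an explicit formula for the proximal mapping of its conjugate. A short proof of this formula is given for every $N$ and all positive parameters. It consists of expanding one square and applying H\"older's inequality, and it needs no subdifferentials, multipliers, or derivatives. The same estimate yields the pointwise switching relation for quadratic tracking problems with a continuous affine control-to-state mapping.
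\end{abstract}

\section{Introduction}

A control $u:(0,T)\to\R^N$ is said to be switching if no two of its components are nonzero at the same time. To favor such controls without losing convexity, Clason, Rund, Kunisch, and Barnard \cite{CRKB} study, for $\alpha>0$, the problem
\begin{equation}\label{eq:P}
    \left\{\begin{aligned}
        \min_{u\in L^2(0,T;\R^N)}\ &\frac12\norm{y-y^d}^2_{L^2(0,T;L^2(\omega_{\mathrm{obs}}))}+\frac\alpha2\int_0^T|u(t)|_1^2\,dt,\\
        \text{s.\,t.}\quad &Ly=Bu,\quad y(0)=y_0.
    \end{aligned}\right.\tag{P}
\end{equation}
Here $L$ is a linear parabolic operator, $B$ lets each component of $u$ act on its own subdomain, $y^d$ is a target on the observation domain $\omega_{\mathrm{obs}}$, and $|\cdot|_p$ is the $\ell^p$-norm on $\R^N$.

Their central result \cite[Section~3.2]{CRKB} is a formula for the proximal mapping, with parameter $\gamma>0$, of the conjugate of $g=\frac\alpha2|\cdot|_1^2$. If $|v_1|\ge\dots\ge|v_N|$, this mapping cuts the first $d$ entries of $v$ down to the common magnitude
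\[
    \frac{\alpha}{d\alpha+\gamma}\bigl(|v_1|+\dots+|v_d|\bigr),
\]
where $d$ is the first index at which this number exceeds $|v_{d+1}|$, and $d=N$ if that never happens. The explicit form of their regularized optimality system and their Newton derivative are both read off from it. Its unregularized counterpart is the switching relation of \cite[Section~3.1]{CRKB}, by which an optimal control uses only those components in which the adjoint variable has the largest magnitude.

The purpose of this note is a simpler proof of the proximal formula (Proposition~\ref{prop:prox}). The derivations known to us pass through optimality conditions, either for the minimization problem that defines the proximal point or for an auxiliary problem. We instead compare the value at the stated point with the value at any other point and bound the difference from below by a sum of two squares. This takes two short paragraphs and proves existence and uniqueness along with the formula. Ties and zero entries need no separate treatment. The same estimate gives the switching relation (Proposition~\ref{prop:switch}). Neither statement is new, and no result of \cite{CRKB} enters the proofs.

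The closest earlier proofs, apart from that in \cite{CRKB}, come from sparse regression and robust optimization. The proximal mapping of the squared $\ell^1$-norm, which is equivalent to the present one by Moreau's decomposition, was given by Kowalski \cite{Kowalski}; a rigorous derivation from the Karush--Kuhn--Tucker (KKT) conditions is due to Lin, Sun, Toh, and Yuan \cite{LSTY}. See also \cite{Martins} and \cite[Lemma~6.70]{Beck}. The maximum of squared Euclidean norms is treated by Brice\~no-Arias, L\'opez-Rivera, and Vilches \cite{BLV} and, with weights, by L\'opez-Rivera \cite{LR}.

Sorting rules of the same kind occur in the projection onto the simplex, for which short proofs are given in \cite{ChenYe,WCP}, and onto the epigraph of the maximum norm \cite{HuangLiu}. On the control side, the convex analysis approach to switching was developed in \cite{CIK}, and a relation between the squared $\ell^1$-norm and switching null controls was found by Zuazua \cite{Zuazua}. The estimate we use, H\"older's inequality followed by completing a square, is the textbook argument for the conjugate of a squared norm \cite[Example~3.27]{BV}. Our contribution is the observation that it can replace all of the convex calculus in the two proofs.

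Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:penalty} proves the switching relation and then the proximal formula, and it closes with a comparison to the earlier proofs. A reader interested only in the proximal formula can turn directly to Section~\ref{sec:prox}.

\section{Convex analysis setting}\label{sec:setting}

Let $U:=L^2(0,T;\R^N)$. The only property of the state equation that we need is that the observed state depends on the control through a continuous affine mapping $S:U\to Y$, where $Y$ is a real Hilbert space containing $y^d$. This is part of the setting of \cite{CRKB}, with $Y=L^2(0,T;L^2(\omega_{\mathrm{obs}}))$. Problem \eqref{eq:P} then asks for a minimizer of $\calF+\calG$ on $U$, where
\[
    \calF(u):=\frac12\norm{Su-y^d}_Y^2,\qquad
    \calG(u):=\int_0^T g(u(t))\,dt,\qquad
    g(x):=\frac\alpha2|x|_1^2.
\]
If $S_0$ is the linear part of $S$, then $\calF'(\bar u)=S_0^*(S\bar u-y^d)$, and for all $u,\bar u\in U$,
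\begin{equation}\label{eq:F}
    \calF(u)-\calF(\bar u)=\langle\calF'(\bar u),u-\bar u\rangle_U+\frac12\norm{S_0(u-\bar u)}_Y^2.
\end{equation}

From convex analysis we take only three definitions. For a continuous convex function $f$ on a real Hilbert space, the conjugate, the subdifferential, and the proximal mapping with parameter $\gamma>0$ are
\begin{align*}
    f^*(q)&:=\sup_x\ \langle q,x\rangle-f(x),\\
    \partial f(q)&:=\{x: f(z)-f(q)\ge\langle x,z-q\rangle\text{ for all }z\},\\
    \prox_{\gamma f}(v)&:=\argmin_z\ \frac1{2\gamma}\norm{z-v}^2+f(z).
\end{align*}
We write $q\cdot x$ for the Euclidean inner product on $\R^N$ and set $\sign(0):=1$.

\section{Switching penalty}\label{sec:penalty}

\subsection{Conjugate and subdifferential}\label{sec:subdiff}

For $x,q\in\R^N$, completing the square gives
\begin{equation}\label{eq:E}
    \begin{aligned}
        E(x,q)&:=\frac\alpha2|x|_1^2-q\cdot x+\frac1{2\alpha}|q|_\infty^2\\
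        &\phantom{:}=\frac1{2\alpha}\bigl(\alpha|x|_1-|q|_\infty\bigr)^2+\sum_{j=1}^N\bigl(|q|_\infty|x_j|-q_jx_j\bigr).
    \end{aligned}
\end{equation}
Every term in the second line is nonnegative. With $\calA(q):=\{j:|q_j|=|q|_\infty\}$, we claim that $E(x,q)=0$ if and only if $x$ belongs to the nonempty set
\[
    K(q):=\Bigl\{\tfrac1\alpha(s_1q_1,\dots,s_Nq_N):\ s_j\ge0,\ \ \textstyle\sum_{j}s_j=1,\ \ s_j=0\text{ for }j\notin\calA(q)\Bigr\}.
\]
Indeed, for $x\in K(q)$ we have $\alpha|x_j|=s_j|q|_\infty$ and $\alpha q_jx_j=s_j|q|_\infty^2$, so all terms vanish. Conversely, let all terms vanish. If $q=0$, then $x=0\in K(0)$. Otherwise the numbers $s_j:=\alpha|x_j|/|q|_\infty$ sum to one, and $q_j=|q|_\infty\sign(x_j)$ whenever $s_j>0$. Hence $x\in K(q)$.

In particular $\min_xE(x,q)=0$, which says that
\begin{equation}\label{eq:conj}
    g^*(q)=\frac1{2\alpha}|q|_\infty^2.
\end{equation}
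By definition, $x\in\partial g^*(q)$ now means that $q$ minimizes $E(x,\cdot)$. The minimal value is zero, since $E(x,\cdot)$ vanishes at the vector with entries $\alpha|x|_1\sign(x_j)$. Therefore $\partial g^*(q)=K(q)$.

To pass to functions of time, set $\calE(u,p):=\int_0^TE(u(t),p(t))\,dt\ge0$ for $u,p\in U$. Given $p\in U$, let $u^p(t)$ have the entry $p_j(t)/\alpha$ in position $j=\min\calA(p(t))$ and zeros elsewhere. This index is determined by finitely many comparisons of measurable functions, so $u^p\in U$. Since $u^p(t)\in K(p(t))$, we have $\calE(u^p,p)=0$.

\begin{proposition}\label{prop:switch}
    Let $\alpha>0$, let $S$ be continuous and affine, and let $\bar u\in U$ and $\bar p:=-\calF'(\bar u)$. Then $\bar u$ solves \eqref{eq:P} if and only if
    \begin{equation}\label{eq:switch}
        \bar u(t)\in K(\bar p(t))\qquad\text{for almost every }t\in(0,T).
    \end{equation}
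\end{proposition}

\begin{proof}
    Condition \eqref{eq:switch} is equivalent to $\calE(\bar u,\bar p)=0$. By \eqref{eq:F}, every $u\in U$ satisfies
    \[
        (\calF+\calG)(u)-(\calF+\calG)(\bar u)=\frac12\norm{S_0(u-\bar u)}_Y^2+\calE(u,\bar p)-\calE(\bar u,\bar p),
    \]
    so the condition is sufficient. Conversely, let $\bar u$ be optimal and insert $u=(1-\theta)\bar u+\theta u^{\bar p}$ with $0<\theta<1$. Convexity of $g$ gives $\calE(u,\bar p)\le(1-\theta)\calE(\bar u,\bar p)$, and hence
    \[
        0\le\calE(\bar u,\bar p)\le\frac\theta2\norm{S_0(u^{\bar p}-\bar u)}_Y^2.
    \]
    It remains to let $\theta\to0$.
\end{proof}

Read componentwise, \eqref{eq:switch} gives the three cases of the switching relation in \cite{CRKB}. We have $\bar u_j(t)=0$ if $|\bar p_j(t)|$ is not maximal, and $\bar u_j(t)=\bar p_j(t)/\alpha$ if $j$ is the only maximizing index. If there are several, then $\bar u_j(t)=s_j\bar p_j(t)/\alpha$ with nonnegative weights summing to one over these indices. Thus $\bar u$ is switching at almost every time at which the maximizing index is unique.

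\subsection{Proximal mapping}\label{sec:prox}

We come to the main result. Put $\kappa:=\gamma/\alpha$. By \eqref{eq:conj}, computing $\prox_{\gamma g^*}(v)$ means minimizing
\[
    J(z):=|z-v|_2^2+\kappa|z|_\infty^2
\]
over $z\in\R^N$. Both norms are invariant under permutations, so the entries of $v$ may be ordered by magnitude.

\begin{proposition}\label{prop:prox}
    Let $\alpha,\gamma>0$, let $v\in\R^N$ satisfy $|v_1|\ge\dots\ge|v_N|$, and set
    \[
        m_k:=\frac{\alpha}{k\alpha+\gamma}\sum_{i=1}^k|v_i|=\frac1{k+\kappa}\sum_{i=1}^k|v_i|,\qquad 1\le k\le N.
    \]
    Denote by $d$ the first $k<N$ with $|v_{k+1}|<m_k$, or $d=N$ if there is none. Then $J$ has exactly one minimizer $w=\prox_{\gamma g^*}(v)$, namely
    \begin{equation}\label{eq:w}
        w_j=\begin{cases}
            \sign(v_j)\,m_d&\text{for }j\le d,\\
            v_j&\text{for }j>d.
        \end{cases}
    \end{equation}
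\end{proposition}

\begin{proof}
    Define $w$ by \eqref{eq:w} and write $m:=m_d$. We have $(d-1+\kappa)|v_d|\ge\sum_{i<d}|v_i|$, because either the sum is empty or the test fails at $k=d-1$. Adding $|v_d|$ to both sides gives $|v_d|\ge m$. Thus $|v_j|\ge m$ for $j\le d$, while $|v_j|<m$ for $j>d$ by the choice of $d$. Since $v_j-w_j$ equals $\sign(v_j)(|v_j|-m)$ for $j\le d$ and vanishes for $j>d$,
    \begin{equation}\label{eq:facts}
        |w|_\infty=m,\qquad |v-w|_1=\sum_{j\le d}(|v_j|-m)=\kappa m,\qquad (v-w)\cdot w=\kappa m^2.
    \end{equation}

    Now let $z\in\R^N$ and $r:=|z|_\infty$. Then $(v-w)\cdot z\le|v-w|_1\,r=\kappa mr$, and so
    \begin{equation}\label{eq:main}
        \begin{aligned}
            J(z)-J(w)&=|z-w|_2^2-2(v-w)\cdot(z-w)+\kappa(r^2-m^2)\\
            &\ge|z-w|_2^2-2\kappa m(r-m)+\kappa(r^2-m^2)\\
            &=|z-w|_2^2+\kappa(r-m)^2.
        \end{aligned}
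    \end{equation}
    This is positive unless $z=w$.
\end{proof}

The convention for $\sign(0)$ has no effect on \eqref{eq:w}, since $v_j=0$ for some $j\le d$ forces $m=0$.

The formula carries over to $U$ by integration. From $\calE\ge0$ and $\calE(u^p,p)=0$ we get $\calG^*(p)=\int_0^Tg^*(p(t))\,dt$. For $p\in U$, the function $t\mapsto\prox_{\gamma g^*}(p(t))$ is measurable by \eqref{eq:w}, and it lies in $U$ because $|w_j|\le|v_j|$. Integrating \eqref{eq:main} shows that it equals $\prox_{\gamma\calG^*}(p)$. The Moreau--Yosida regularization $\frac1\gamma(\mathrm{Id}-\prox_{\gamma\calG^*})$ of $\partial\calG^*$ used in \cite{CRKB} therefore acts pointwise through the mapping
\[
    [h_\gamma(v)]_j=\frac1\gamma\sign(v_j)\max\{|v_j|-m_d,0\}.
\]

\begin{remark}
    It is noted in \cite{CRKB} that $d$ counts the nonzero entries of $h_\gamma(v)$. This is correct unless $|v_d|=m_d$, in which case there are fewer. For example, $\alpha=\gamma=1$ and $v=(2,1)$ give $d=2$ and $h_\gamma(v)=(1,0)$. The proximal formula is not affected.
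\end{remark}

\begin{remark}\label{rem:weights}
    The proof is no longer for the weighted block norm of \cite{LR}. Let $v_j,z_j\in\R^n$ and $c_j>0$, and replace $|z|_\infty$ in $J$ by $r:=\max_jc_j|z_j|_2$. Order the blocks so that $a_j:=c_j|v_j|_2$ is nonincreasing, and write $v_j=(a_j/c_j)\sigma_j$ with unit vectors $\sigma_j$. With $\mu_j:=c_j^{-2}$, put
    \[
        m_k:=\frac{\sum_{i\le k}\mu_ia_i}{\kappa+\sum_{i\le k}\mu_i}.
    \]
    Define $d$ as before by the test $a_{k+1}<m_k$, and let $m:=m_d$. Set $w_j:=(m/c_j)\sigma_j$ for $j\le d$ and $w_j:=v_j$ for $j>d$, so that $\max_jc_j|w_j|_2=m$. Adding $\mu_da_d$ to both sides of $(\kappa+\sum_{i<d}\mu_i)a_d\ge\sum_{i<d}\mu_ia_i$ gives $a_d\ge m$. In
    \[
        (v-w)\cdot z=\sum_{j\le d}\mu_j(a_j-m)\,(c_j\sigma_j\cdot z_j),
    \]
    the coefficients $\mu_j(a_j-m)$ are thus nonnegative, and they sum to $\kappa m$. Hence $(v-w)\cdot z\le\kappa mr$ and $(v-w)\cdot w=\kappa m^2$. So \eqref{eq:main} holds unchanged, and $w$ is the unique minimizer.
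\end{remark}

\subsection{Relation to other proofs}

The proof in \cite{CRKB} computes $\partial g^*$ from the rule for a maximum of smooth functions and identifies the proximal mapping with the resolvent of $\partial g^*$. It then solves the resolvent inclusion according to the number of entries of the unknown $w$ that have maximal magnitude, and translates each case into a condition on $v$. Three cases are written out, and the others are left to analogy. In Proposition~\ref{prop:prox}, all values of $d$ are covered by one computation, and $\partial g^*$ does not appear.

The proof in \cite[Propositions~4 and~5]{LSTY} concerns the weighted squared $\ell^1$-norm. It reduces to nonnegative data, applies the KKT conditions to a quadratic program, and locates the resulting threshold among the sorted entries. It then compares the threshold with each of the other partial quotients. To reach Proposition~\ref{prop:prox} from there, one still needs Moreau's decomposition and must match the largest quotient with the stopping rule for $d$. The proof in \cite[Propositions~2.1 and~2.2]{LR} works with the maximum directly. It invokes a theorem on Moreau envelopes of supremum functions \cite{PAV}, obtains a concave maximization problem on the simplex, and constructs KKT multipliers for that problem. Both papers allow weights, but Remark~\ref{rem:weights} shows that weights do not require these tools.

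The short arguments for the simplex can also be adapted to the present problem. That of \cite{WCP} uses the KKT conditions and then examines the test before, at, and after the critical index. That of \cite{ChenYe} reduces to a piecewise quadratic function of one variable, shows it to be continuously differentiable, and finds the piece containing its critical point. Any of these arguments can be shortened by guessing the solution and checking the optimality condition, as is done in \cite{LR} and remarked in \cite{WCP}. Such a check amounts to the first paragraph of our proof, and we claim no novelty for that step; the comparison of two consecutive indices occurs, for instance, in the proof of \cite[Proposition~2.2]{LR}. The saving lies in the rest. The reformulation, the derivation of its optimality condition, and the theorem that makes this condition sufficient are together replaced by the three lines of \eqref{eq:main}. In the language of convex analysis, \eqref{eq:facts} says that $(v-w)/\kappa$ lies in the duality map of $|\cdot|_\infty$ at $w$, but the proof does not use this fact.

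Finally, the switching relation is obtained in \cite{CRKB} from the sum rule, the inversion formula for subdifferentials, the pointwise calculus for integral functionals, and the maximum rule. Section~\ref{sec:subdiff} uses the identity \eqref{eq:E} and the single comparison control $u^{\bar p}$ in place of these four results.

\section{Conclusion}

The proximal formula for the conjugate of the squared $\ell^1$-penalty follows from the definitions by H\"older's inequality and completing a square. So does the switching relation for quadratic tracking with a continuous affine state mapping. The statements of \cite{CRKB} on the existence of optimal controls, the limit $\gamma\to0$, and the convergence of the semismooth Newton method rest on general arguments that we have neither used nor tried to shorten.

\end{document}
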